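\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Finite-Sample Guarantee for\\
Multi-Task Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

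\begin{abstract}
When the policy logits of many agents form a low-rank matrix, inverse reinforcement learning (IRL) can recover an agent's reward at states that only other agents have visited. Tran, Wan, Kallus, and Bibaut (2026) establish this through finite-sample bounds on logit error and on value error, regret, and policy error in a new environment. We give a simpler proof of their theorem, with the same assumptions, estimator, tuning, and failure probability, and with a smaller constant. The main step is an elementary inequality showing that the likelihood score, which must be bounded anyway, also controls the loss of coverage caused by sampling. As a result the proof needs no Rademacher process and no concentration inequality for empirical processes. Its one external probabilistic tool is the matrix Bernstein inequality, applied once.
\end{abstract}

\section{Introduction}

A reward learned by inverse reinforcement learning can be used to predict what an agent will do after its environment changes. The change may send the agent to states that are absent from its own demonstrations. \citet{tran2026} address this problem by pooling $N$ tasks whose source logits form a matrix of rank at most $k$. Their main theorem says that, under a population coverage condition, nuclear-norm penalized maximum likelihood recovers this matrix and yields near-optimal target policies.

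The hard part of that theorem is passing from coverage in the population to coverage in the sample. The estimation error depends on the data, so the passage must be uniform over a large set of matrices. The original proof first bounds the \emph{score}, the gradient of the empirical loss at the truth. It then runs a separate empirical-process argument, consisting of Talagrand's concentration inequality, symmetrization, a vector contraction inequality, and a second matrix Bernstein bound for an auxiliary matrix of random signs.

We show that the bound on the score already suffices. Bounded logits give every action positive probability, so the demonstrated actions are noisy enough to do the work of the random signs. The identity $\max\{y,y'\}=\frac12(y+y')+\frac12|y-y'|$ turns this observation into a comparison between the coverage process and the score. The comparison allows a penalty inside the supremum. With a nuclear-norm penalty, the supremum on the score side vanishes unless the score is atypically large. Its expectation is then proportional to the failure probability, and Markov's inequality gives the uniform bound.

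We make two contributions. First, we prove the score comparison (Lemma~\ref{lem:comparison}) from scratch. Second, we use it to give a complete proof of Theorem~1 of \citet{tran2026}, in which every bound improves by a factor of at least $2.4$ (Theorem~\ref{thm:main}).

\section{Related Literature}

\noindent\textbf{Multi-task IRL}
The model, estimator, coverage condition, and theorem are due to \citet{tran2026}, whose proof is the only earlier one we know. The reward formula is from \citet{van2025}. We retain several parts of the argument of \citet{tran2026}: the variance computation for the score, the use of a single deterministic radius, the Lipschitz constant of log-softmax, and the route from value error to policy error. Each is proved again below. What we replace is their empirical-process analysis, together with the Fisher-weighted quadratic forms and Hessian comparison on which it is built.

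\smallskip
\noindent\textbf{Matrix completion}
The error cone and the convex rescaling in our estimation proof are standard \citep{negahban2012unified}. Analyses of penalized completion usually bound the score and then establish restricted strong convexity through a separate Rademacher process \citep{negahban2012restricted,klopp2015,kallus2020}; \citet{liu2024} give a recent account of this template. We obtain both ingredients from the score. \citet{davenport2014} observed that noise helps in one-bit completion. They also avoid Talagrand's inequality, by combining symmetrization, contraction, high moments, and Markov's inequality, for a constrained estimator of an approximately low-rank matrix with a slower rate.

\smallskip
\noindent\textbf{Comparison inequalities}
The closest antecedents of Lemma~\ref{lem:comparison} are the contraction proofs of \citet{meir2003} and \citet{maurer2016}. From them we take the device of replacing one summand at a time, absorbing the rest into an offset, and comparing two candidates. Their multipliers are independent and symmetric, whereas the coordinates of our categorical noise are dependent and need not be symmetric. Bounding a multiplier process from below through a first absolute moment is classical \citep[Chapter~4]{ledoux1991}. So is transferring tail bounds through the functions $y\mapsto(y-c)_+$ \citep{panchenko2003}. Our addition is to compare the coverage process directly with the model's own score.

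\section{Method}\label{sec:method}

\subsection{Setup}

We recall the setting of \citet{tran2026}. There are $N$ tasks, $S$ states, and $A$ actions. The source ($\ell=1$) and target ($\ell=2$) environments have known kernels $\mathsf P_\ell$, discounts $\gamma_\ell\in[0,1)$, and initial distribution $d_0$. Task $i$ has the same finite reward $r_i(s,a)$ in both. We identify a function of the state with the state--action function that ignores the action, and put $(\mathsf P_\ell V)(s,a):=\sum_{s'}\mathsf P_\ell(s'\mid s,a)V(s')$. The soft-optimal policy $\pi^\star_{\ell,i}$ and its value function $V_{\ell,i}$ are characterized by the soft Bellman equation
\begin{equation}
\log\pi^\star_{\ell,i}=r_i+\gamma_\ell\mathsf P_\ell V_{\ell,i}-V_{\ell,i}.
\label{eq:bellman}
\end{equation}

The data are $n$ i.i.d.\ pairs $(X_t,A_t)$. The task--state pair $X_t$ has a known law $d=(d_{i,s})$, which may have zeros. Given $X_t=(i,s)$, the action $A_t$ has law $\pi^\star_{1,i}(\cdot\mid s)$.

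For $\Theta\in\R^{N\times SA}$ and $x=(i,s)$, the \emph{block} $\Theta_x\in\R^A$ has entries $\Theta_x(a):=\Theta_{i,(s,a)}$. Fix a reference action $a_0$. A vector $v\in\R^A$ is \emph{anchored} if $v(a_0)=0$, and a matrix is anchored if all its blocks are. The true logits are the anchored matrix $\Theta^\star$ with $\softmax(\Theta^\star_{(i,s)})=\pi^\star_{1,i}(\cdot\mid s)$. We write $\norm\cdot_F$, $\norm\cdot_*$, $\norm\cdot_\op$, and $\norm\cdot_\infty$ for the Frobenius, nuclear, operator, and entrywise maximum norms, and $\inner\cdot\cdot$ for the entrywise inner product.

\subsection{Reward recovery}

A policy does not determine its reward until a normalization is chosen. Fix a known policy $\mu$ and a known state function $g$, and let $(\mu f)(s):=\sum_a\mu(a\mid s)f(s,a)$.

\begin{assumption}\label{ass:normalization}
$\mu r_i=g$ for every task $i$.
\end{assumption}

On state--action functions, set $C_\mu f:=f-\mu f$ and $L_\mu:=C_\mu(I-\gamma_1\mathsf P_1\mu)^{-1}$. This is well defined, since $\gamma_1\mathsf P_1\mu$ is a strict contraction in the maximum norm.

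\begin{lemma}[Reward formula]\label{lem:reward}
Under Assumption~\ref{ass:normalization}, $r_i=L_\mu(u_i^\star-g)+g$, where $u_i^\star:=\log\pi^\star_{1,i}$.
\end{lemma}

Appendix~\ref{app:transfer} verifies this directly. Given fitted logits $\widehat\Theta$, the plug-in reward is
\begin{equation}
\widehat r_i:=L_\mu(\widehat u_i-g)+g,
\qquad
\widehat u_i(s,\cdot):=\log\softmax(\widehat\Theta_{(i,s)}).
\label{eq:plugin}
\end{equation}

\section{Theoretical Guarantees}

We specify the estimator, state the comparison that links coverage to the score, and then give the theorem. The proofs are in Appendix~\ref{app:theory}.

\subsection{Statistical assumptions and estimator}

Fix $B>0$, and let $\mathcal M_B$ be the convex set of anchored matrices with $\norm\Theta_\infty\leq B$.

\begin{assumption}\label{ass:rank}
$\Theta^\star\in\mathcal M_B$ and $1\leq\rank(\Theta^\star)\leq k$.
\end{assumption}

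For $0<\delta<1$, put $\Lambda:=\log(2(N+SA)/\delta)$ and
\begin{equation}
\nu:=\max\Big\{\Big(1-\frac1A\Big)\max_i\sum_sd_{i,s},\ \frac12\max_s\sum_id_{i,s}\Big\},
\qquad
\lambda_n:=2\Big\{\sqrt{\frac{2\nu\Lambda}n}+\frac{2\sqrt2\,\Lambda}{3n}\Big\}.
\label{eq:lambda}
\end{equation}
With $l_t(\Theta):=\log\sum_ae^{\Theta_{X_t}(a)}-\Theta_{X_t}(A_t)$ and $L_n:=\frac1n\sum_tl_t$, the estimator is
\begin{equation}
\widehat\Theta\in\argmin_{\Theta\in\mathcal M_B}\big\{L_n(\Theta)+\lambda_n\norm\Theta_*\big\}.
\label{eq:estimator}
\end{equation}

\subsection{Pooled coverage and the score}

The population and sample coverage of a matrix $\Delta$ are
\[
Q(\Delta):=\sum_xd_x\norm{\Delta_x}_2^2,
\qquad
Q_n(\Delta):=\frac1n\sum_{t=1}^n\norm{\Delta_{X_t}}_2^2.
\]
Take a compact singular value decomposition $\Theta^\star=U\Sigma V^\top$. Split $\Delta$ into the Frobenius-orthogonal parts $\Delta_\perp:=(I-UU^\top)\Delta(I-VV^\top)$ and $\Delta_T:=\Delta-\Delta_\perp$. The error cone and its coverage coefficient are
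\[
\mathcal C:=\{\Delta\text{ anchored}:\norm{\Delta_\perp}_*\leq3\norm{\Delta_T}_*\},
\qquad
c_0:=\inf_{\Delta\in\mathcal C\setminus\{0\}}\frac{Q(\Delta)}{\norm\Delta_F^2}.
\]
The coefficient is finite because $\Theta^\star\in\mathcal C\setminus\{0\}$.

\begin{assumption}\label{ass:coverage}
$c_0>0$.
\end{assumption}

This assumption concerns $Q$, while the curvature of $L_n$ is governed by $Q_n$. The next lemma controls the gap by the score $G:=\nabla L_n(\Theta^\star)$. Set
\[
\kappa:=\frac{e^{-2B}}{A^2},\qquad\beta:=\frac{8B}\kappa.
\]

\begin{lemma}[The score controls the loss of coverage]\label{lem:comparison}
Suppose $\Theta^\star\in\mathcal M_B$. For every fixed nonempty set $K\subseteq\mathcal M_{2B}$ and every fixed bounded function $\psi:K\to\R$,
\[
\E\sup_{\Delta\in K}\big\{\psi(\Delta)+Q(\Delta)-Q_n(\Delta)\big\}
\leq
\E\sup_{\Delta\in K}\big\{\psi(\Delta)+\beta\inner G\Delta\big\}.
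\]
\end{lemma}

The proof, in Appendix~\ref{app:comparison}, uses neither low rank nor coverage.

\subsection{Target values and finite-sample guarantees}

Let $\pi$ range over the set $\Pi$ of stationary policies. Write $d_2^\pi(s):=(1-\gamma_2)\sum_{t\geq0}\gamma_2^t\Pp(S_t=s)$, where $(S_t)$ is the state sequence generated by $d_0$, $\pi$, and $\mathsf P_2$, and put $\rho_2^\pi(s,a):=d_2^\pi(s)\pi(a\mid s)$. With $0\log0=0$, the target soft value under a reward $r$ and the selected policy are
\begin{equation}
J_2(\pi;r):=\frac{\inner{\rho_2^\pi}{r-\log\pi}}{1-\gamma_2},
\qquad
\widehat\pi_i\in\argmax_{\pi\in\Pi}J_2(\pi;\widehat r_i).
\label{eq:selector}
\end{equation}
Let $L_B:=\{Ae^{2B}/(e^{2B}+A-1)\}^{1/2}$ and define the radii
\begin{equation}
\varepsilon_n:=\frac{A^2e^{2B}(46B+5)\sqrt k\,\lambda_n}{c_0},
\qquad
R_n(\pi):=\frac{L_B\,\varepsilon_n}{1-\gamma_2}\norm{L_\mu^\top\rho_2^\pi}_2.
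\label{eq:radii}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:normalization}--\ref{ass:coverage} hold and let $n\geq1$. There is an event of probability at least $1-\delta$ on which the bounds below hold for all minimizers in~\eqref{eq:estimator}, all tasks $i$, all $\pi\in\Pi$, and all maximizers in~\eqref{eq:selector}.

\smallskip
\emph{(i) Estimation and value:}
$\norm{\widehat\Theta-\Theta^\star}_F\leq\varepsilon_n$ and $|J_2(\pi;\widehat r_i)-J_2(\pi;r_i)|\leq R_n(\pi)$.

\smallskip
\emph{(ii) Target regret:}
$J_2(\pi^\star_{2,i};r_i)-J_2(\widehat\pi_i;r_i)\leq R_n(\pi^\star_{2,i})+R_n(\widehat\pi_i)$.

\smallskip
\emph{(iii) Policy error:}
$\sum_sd_2^{\widehat\pi_i}(s)\KL\big(\widehat\pi_i(\cdot\mid s)\,\|\,\pi^\star_{2,i}(\cdot\mid s)\big)\leq(1-\gamma_2)\{R_n(\pi^\star_{2,i})+R_n(\widehat\pi_i)\}$.
\end{theorem}

The exact radii of \citet{tran2026} are those in~\eqref{eq:radii} with $46B+5$ replaced by $260B+6/h_B$, where $h_B=\int_0^1(1-u)e^{-4Bu}\,du\leq\frac12$. Their constant is at least $260B+12\geq2.4\,(46B+5)$, so Theorem~\ref{thm:main} implies their theorem for every $A$ and $B$.

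Using the actions as multipliers costs a factor $1/\kappa$, and so does the curvature of the likelihood. Because we work with $Q$ rather than a Fisher-weighted form, these costs add instead of multiplying; see~\eqref{eq:final}. This is why the factor $A^2e^{2B}$ is unchanged.

\section{Conclusion}

The finite-sample theory of low-rank multi-task IRL rests on the tail of a single random matrix. The score confines the error to the cone, and it also certifies that the sample covers that cone. Like the original result, Theorem~\ref{thm:main} treats tabular models, independent observations, and the exact plug-in reward. Independence is used in the replacement step of Lemma~\ref{lem:comparison}, and finding an analogue of that step for whole trajectories is a natural next question.

\section*{AI use statement}

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

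\section*{Reproducibility Statement}

There are no experiments. Appendix~\ref{app:theory} proves every lemma and the theorem, and states the form of matrix Bernstein that is used. No result of \citet{tran2026} is assumed.

\begin{thebibliography}{99}

\bibitem[Davenport et~al.(2014)]{davenport2014}
M.~A. Davenport, Y.~Plan, E.~van~den Berg, and M.~Wootters.
1-bit matrix completion.
\emph{Information and Inference}, 3(3), 2014. arXiv:1209.3672.

\bibitem[Kallus and Udell(2020)]{kallus2020}
N.~Kallus and M.~Udell.
Dynamic assortment personalization in high dimensions.
\emph{Operations Research}, 68(4), 2020. arXiv:1610.05604.

\bibitem[Klopp et~al.(2015)]{klopp2015}
O.~Klopp, J.~Lafond, \'E.~Moulines, and J.~Salmon.
Adaptive multinomial matrix completion.
\emph{Electronic Journal of Statistics}, 9(2), 2015. arXiv:1408.6218.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand.
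\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Liu and Weng(2024)]{liu2024}
D.~Liu and H.~Weng.
Sharp bounds for multiple models in matrix completion.
arXiv:2411.13199, 2024.

\bibitem[Maurer(2016)]{maurer2016}
A.~Maurer.
A vector-contraction inequality for Rademacher complexities.
In \emph{Algorithmic Learning Theory}, 2016. arXiv:1605.00251.

\bibitem[Meir and Zhang(2003)]{meir2003}
R.~Meir and T.~Zhang.
Generalization error bounds for Bayesian mixture algorithms.
\emph{Journal of Machine Learning Research}, 4, 2003.

\bibitem[Negahban et~al.(2012)]{negahban2012unified}
S.~Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu.
A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers.
\emph{Statistical Science}, 27(4), 2012.

\bibitem[Negahban and Wainwright(2012)]{negahban2012restricted}
S.~Negahban and M.~J. Wainwright.
Restricted strong convexity and weighted matrix completion: Optimal bounds with noise.
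\emph{Journal of Machine Learning Research}, 13, 2012. arXiv:1009.2118.

\bibitem[Panchenko(2003)]{panchenko2003}
D.~Panchenko.
Symmetrization approach to concentration inequalities for empirical processes.
\emph{Annals of Probability}, 31(4), 2003. arXiv:math/0405354.

\bibitem[Tran et~al.(2026)]{tran2026}
A.~Tran, J.~Wan, N.~Kallus, and A.~Bibaut.
Scalable multi-task inverse reinforcement learning.
arXiv:2610.00758, 2026.

\bibitem[Tropp(2015)]{tropp2015}
J.~A. Tropp.
An introduction to matrix concentration inequalities.
\emph{Foundations and Trends in Machine Learning}, 8(1--2), 2015.

\bibitem[van~der Laan et~al.(2025)]{van2025}
L.~van~der Laan, N.~Kallus, and A.~Bibaut.
Inverse reinforcement learning using just classification and a few regressions.
arXiv preprint, 2025.

\end{thebibliography}

\appendix

\section{Theory appendix}\label{app:theory}

Section~\ref{app:comparison} proves the comparison, and Section~\ref{app:estimation} deduces the logit bound. The rest of Theorem~\ref{thm:main} follows deterministically in Sections~\ref{app:transfer} and~\ref{app:selection}.

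\paragraph{Notation.}
Let $Y_t:=\nabla l_t(\Theta^\star)$, so that $G=\frac1n\sum_tY_t$. The matrix $Y_t$ vanishes outside the block $X_t$, where it equals $\softmax(\Theta^\star_{X_t})-e_{A_t}$. In particular, $\E[Y_t\mid X_t]=0$. The data take finitely many values, so every expectation over them is a finite sum.

\subsection{Comparison with the score}\label{app:comparison}

If $q=\softmax(z)$ with $z\in[-B,B]^A$, then $1/q(a)=1+\sum_{b\neq a}e^{z(b)-z(a)}$ gives
\begin{equation}
A\kappa\leq q(a)\leq L_B^2/A\qquad\text{for every }a.
\label{eq:range}
\end{equation}

\begin{lemma}[Anchored vectors fluctuate]\label{lem:block}
For such $q$, every anchored $v\in\R^A$, and every $c\in\R$,
\[
\E_{a\sim q}|v(a)-c|\geq\kappa\norm v_1,
\qquad
\Var_{a\sim q}v(a)\geq\kappa\norm v_2^2.
\]
\end{lemma}

\begin{proof}
For $b\neq a_0$ we have $|v(b)|\leq|v(b)-c|+|v(a_0)-c|\leq\sum_a|v(a)-c|$. Hence $\E_q|v-c|\geq A\kappa\norm v_\infty\geq\kappa\norm v_1$ by~\eqref{eq:range}. Also,
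\[
\Var_qv\geq A\kappa\min_c\sum_a(v(a)-c)^2=\kappa\sum_{\{a,b\}}(v(a)-v(b))^2\geq\kappa\norm v_2^2,
\]
where the last step keeps only the unordered pairs that contain $a_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
All suprema are over $K$. Put $f_t(\Delta):=\norm{\Delta_{X_t}}_2^2$, so that $\E f_t=Q$.

\paragraph{Step 1: one observation.}
Splitting the supremum and using $\sup\E\leq\E\sup$,
\begin{align}
\E\sup\{\psi+Q-f_1\}
&\leq\sup\{\tfrac12\psi+Q\}+\E\sup\{\tfrac12\psi-f_1\}\notag\\
&\leq\E\sup_{\Delta,\Delta'}\Big\{\frac{\psi(\Delta)+\psi(\Delta')}2+f_1(\Delta)-f_1(\Delta')\Big\}.
\label{eq:pair}
\end{align}
Let $W(\Delta):=\psi(\Delta)+\beta\inner{Y_1}\Delta$. Condition on $X_1=x$, and write $\E_x$ for the remaining expectation over $A_1$. Fix $\Delta,\Delta'\in K$ and set $v:=\Delta_x-\Delta'_x$, which is anchored. Then $\E_xW=\psi$, and $W(\Delta)-W(\Delta')=\beta\{c-v(A_1)\}$ for a number $c$ that does not depend on $A_1$. By Lemma~\ref{lem:block} and $\norm{\Delta_x+\Delta_x'}_\infty\leq4B$,
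\[
\tfrac12\E_x|W(\Delta)-W(\Delta')|
\geq\tfrac12\beta\kappa\norm v_1
=4B\norm v_1
\geq\inner{\Delta_x+\Delta'_x}v
=f_1(\Delta)-f_1(\Delta').
\]
The identity $\max\{y,y'\}=\frac12(y+y')+\frac12|y-y'|$ therefore gives
\[
\E_x\sup W\geq\E_x\max\{W(\Delta),W(\Delta')\}
\geq\frac{\psi(\Delta)+\psi(\Delta')}2+f_1(\Delta)-f_1(\Delta').
\]
Take the supremum over $\Delta,\Delta'$, average over $x$, and compare with~\eqref{eq:pair}. This proves the lemma for $n=1$ and every bounded $\psi$.

\paragraph{Step 2: replace the observations in turn.}
For $0\leq j\leq n$, let
\[
m_j:=\E\sup_\Delta\Big\{n\psi(\Delta)+\sum_{t\leq j}\beta\inner{Y_t}\Delta+\sum_{t>j}\big(Q(\Delta)-f_t(\Delta)\big)\Big\}.
\]
For $j\geq1$, the expressions defining $m_{j-1}$ and $m_j$ differ only in the $j$th summand. Conditional on the other observations, all remaining terms form a fixed bounded function of $\Delta$, and the law of $(X_j,A_j)$ is unchanged. Step~1 with that function as offset gives $m_{j-1}\leq m_j$. Thus $m_0/n\leq m_n/n$, as claimed.
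\end{proof}

\subsection{Estimation of the logits}\label{app:estimation}

We use the matrix Bernstein inequality \citep[Theorem~6.1.1]{tropp2015} in the following form. Let $Y_1,\dots,Y_n$ be i.i.d.\ centered $N\times SA$ matrices with $\norm{Y_t}_\op\leq b$, and suppose that $\E Y_tY_t^\top$ and $\E Y_t^\top Y_t$ have operator norm at most $\nu$. Then for all $w>0$,
\begin{equation}
\Pp\Big(\Big\lVert\frac1n\sum_tY_t\Big\rVert_\op\geq w\Big)\leq(N+SA)\exp\Big(-\frac{nw^2}{2\nu+2bw/3}\Big).
\label{eq:bernstein}
\end{equation}

\begin{lemma}\label{lem:estimation}
Under Assumptions~\ref{ass:rank} and~\ref{ass:coverage}, with probability at least $1-\delta$ all minimizers in~\eqref{eq:estimator} satisfy $\norm{\widehat\Theta-\Theta^\star}_F\leq\varepsilon_n$.
\end{lemma}

\begin{proof}
Abbreviate $\lambda:=\lambda_n$ and $\varepsilon:=\varepsilon_n>0$.

\paragraph{Step 1: the tail of the score.}
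Let $q_{i,s}:=\pi^\star_{1,i}(\cdot\mid s)$ and $H_{i,s}:=\diag(q_{i,s})-q_{i,s}q_{i,s}^\top$. The nonzero block of $Y_t$ is a difference of probability vectors, so $\norm{Y_t}_\op\leq\sqrt2$. The matrix $\E Y_tY_t^\top$ is diagonal with entries $\sum_sd_{i,s}(1-\norm{q_{i,s}}_2^2)$, and $\E Y_t^\top Y_t$ is block diagonal with blocks $\sum_id_{i,s}H_{i,s}$. Both have norm at most the $\nu$ of~\eqref{eq:lambda}, because $\norm{q_{i,s}}_2^2\geq1/A$ and
\[
v^\top H_{i,s}v=\Var_{q_{i,s}}v\leq\tfrac14(\max v-\min v)^2\leq\tfrac12\norm v_2^2.
\]

Write $\lambda/2=w_1+w_2$, where $w_1^2=2\nu\Lambda/n$ and $w_2=2\sqrt2\Lambda/(3n)$. For $w=z\lambda/2$ with $z\geq1$, we have $w_1\leq w$, so the fraction in the exponent of~\eqref{eq:bernstein} is
\[
\frac{\Lambda w^2}{w_1^2+w_2w}\geq\frac{\Lambda w}{w_1+w_2}=\Lambda z.
\]
Since $(N+SA)e^{-\Lambda}=\delta/2$ and $\Lambda\geq1$, it follows that $\Pp(\norm G_\op\geq z\lambda/2)\leq\frac\delta2e^{1-z}$. Evaluating at $z=1$ and integrating over $z\geq1$ give, respectively,
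\begin{equation}
\Pp\big(\norm G_\op>\lambda/2\big)\leq\delta/2,
\qquad
\E\big(\norm G_\op-\lambda/2\big)_+\leq\lambda\delta/4.
\label{eq:score}
\end{equation}

\paragraph{Step 2: sample coverage by Markov's inequality.}
Set $\tau:=4\sqrt{2k}\,\varepsilon$ and $K:=\{\Delta\in\mathcal M_{2B}:\norm\Delta_*\leq\tau\}$. The variable
\[
Z:=\sup_{\Delta\in K}\big\{Q(\Delta)-Q_n(\Delta)-\tfrac12\beta\lambda\norm\Delta_*\big\}
\]
is nonnegative, as $0\in K$. Apply Lemma~\ref{lem:comparison} with $\psi(\Delta)=-\frac12\beta\lambda\norm\Delta_*$. By $|\inner G\Delta|\leq\norm G_\op\norm\Delta_*$ and~\eqref{eq:score},
\[
\E Z\leq\beta\tau\,\E\big(\norm G_\op-\lambda/2\big)_+\leq\beta\tau\lambda\delta/4.
\]
Hence $\Pp(Z>\beta\tau\lambda/2)\leq\delta/2$. Together with~\eqref{eq:score}, this shows that with probability at least $1-\delta$,
\begin{equation}
\norm G_\op\leq\lambda/2
\qquad\text{and}\qquad
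Q(\Delta)\leq Q_n(\Delta)+\beta\tau\lambda\quad\text{for all }\Delta\in K.
\label{eq:event}
\end{equation}

\paragraph{Step 3: optimality.}
Suppose that~\eqref{eq:event} holds and that some minimizer $\widehat\Theta$ is farther than $\varepsilon$ from $\Theta^\star$. Let $\Theta^\star+\Delta$ be the point of the segment between them with $\norm\Delta_F=\varepsilon$. By convexity, this point lies in $\mathcal M_B$ and its penalized loss is at most that of $\Theta^\star$.

For $u\in[0,1]$, the second derivative of $l_t(\Theta^\star+u\Delta)$ in $u$ is the variance of $\Delta_{X_t}$ under $\softmax(\Theta^\star_{X_t}+u\Delta_{X_t})$. By Lemma~\ref{lem:block} it is at least $\kappa\norm{\Delta_{X_t}}_2^2$. Taylor's theorem and~\eqref{eq:event} give
\[
L_n(\Theta^\star+\Delta)-L_n(\Theta^\star)
\geq\tfrac\kappa2Q_n(\Delta)+\inner G\Delta
\geq\tfrac\kappa2Q_n(\Delta)-\tfrac\lambda2\big(\norm{\Delta_T}_*+\norm{\Delta_\perp}_*\big).
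\]
The matrices $\Theta^\star$ and $\Delta_\perp$ have orthogonal row spaces and orthogonal column spaces, so $\norm{\Theta^\star+\Delta_\perp}_*=\norm{\Theta^\star}_*+\norm{\Delta_\perp}_*$. By the triangle inequality,
\[
\lambda\norm{\Theta^\star+\Delta}_*-\lambda\norm{\Theta^\star}_*\geq\lambda\big(\norm{\Delta_\perp}_*-\norm{\Delta_T}_*\big).
\]
The left sides of these two displays have a nonpositive sum. Therefore
\begin{equation}
0\leq\kappa Q_n(\Delta)\leq\lambda\big(3\norm{\Delta_T}_*-\norm{\Delta_\perp}_*\big),
\label{eq:basic}
\end{equation}
and in particular $\Delta\in\mathcal C$. The matrix $\Delta_T=UU^\top\Delta+(I-UU^\top)\Delta VV^\top$ has rank at most $2k$ and Frobenius norm at most $\varepsilon$, so $\norm{\Delta_T}_*\leq\sqrt{2k}\,\varepsilon$. It follows that $\norm\Delta_*\leq4\norm{\Delta_T}_*\leq\tau$. As a difference of two elements of $\mathcal M_B$, the matrix $\Delta$ also lies in $\mathcal M_{2B}$, and so $\Delta\in K$. The definition of $c_0$, \eqref{eq:event}, and~\eqref{eq:basic} now yield
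\begin{equation}
c_0\varepsilon^2\leq Q(\Delta)\leq Q_n(\Delta)+\beta\tau\lambda
\leq\Big(\frac3\kappa+\frac{32B}\kappa\Big)\sqrt{2k}\,\lambda\varepsilon.
\label{eq:final}
\end{equation}
But $c_0\varepsilon=(5+46B)\sqrt k\,\lambda/\kappa$ by~\eqref{eq:radii}, and $\sqrt2\,(3+32B)<5+46B$. This is a contradiction.
\end{proof}

\subsection{Reward identification and value transfer}\label{app:transfer}

\begin{proof}[Proof of Lemma~\ref{lem:reward}]
Let $f:=r_i-g-V_{1,i}$. Assumption~\ref{ass:normalization} gives $\mu f=-V_{1,i}$, so $(I-\gamma_1\mathsf P_1\mu)f=u_i^\star-g$ by~\eqref{eq:bellman}. Hence $L_\mu(u_i^\star-g)=f-\mu f=r_i-g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
From here on we work on the event of Lemma~\ref{lem:estimation}, which gives the logit bound. At $z\in[-B,B]^A$, the derivative of $\log\softmax$ sends $v$ to $v-\inner qv\one$, where $q=\softmax(z)$. Let $\bar v$ be the average of the coordinates of $v$. By Pythagoras, Cauchy--Schwarz, and~\eqref{eq:range},
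\begin{align*}
\norm{v-\inner qv\one}_2^2
&=\norm{v-\bar v\one}_2^2+A\inner{q-\one/A}v^2\\
&\leq\big(1+A\norm{q-\one/A}_2^2\big)\norm v_2^2
=A\norm q_2^2\norm v_2^2\leq L_B^2\norm v_2^2.
\end{align*}
So $\log\softmax$ is $L_B$-Lipschitz on the cube. Summing squares over the states gives $\norm{\widehat u_i-u_i^\star}_2\leq L_B\varepsilon_n$. Lemma~\ref{lem:reward} and~\eqref{eq:plugin} show that $\widehat r_i-r_i=L_\mu(\widehat u_i-u_i^\star)$, and thus
\[
|J_2(\pi;\widehat r_i)-J_2(\pi;r_i)|
=\frac{|\inner{L_\mu^\top\rho_2^\pi}{\widehat u_i-u_i^\star}|}{1-\gamma_2}
\leq R_n(\pi).\qedhere
\]
\end{proof}

\subsection{Plug-in selection and soft regret}\label{app:selection}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Part (i) and the choice of $\widehat\pi_i$ give
\[
J_2(\pi^\star_{2,i};r_i)-R_n(\pi^\star_{2,i})
\leq J_2(\pi^\star_{2,i};\widehat r_i)
\leq J_2(\widehat\pi_i;\widehat r_i)
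\leq J_2(\widehat\pi_i;r_i)+R_n(\widehat\pi_i),
\]
which is (ii). For any $\pi\in\Pi$, the discounted sum along a target trajectory telescopes:
\[
\inner{\rho_2^\pi}{V_{2,i}-\gamma_2\mathsf P_2V_{2,i}}
=(1-\gamma_2)\sum_{t\geq0}\gamma_2^t\,\E\big[V_{2,i}(S_t)-\gamma_2V_{2,i}(S_{t+1})\big]
=(1-\gamma_2)\inner{d_0}{V_{2,i}}.
\]
Substituting $r_i=\log\pi^\star_{2,i}+V_{2,i}-\gamma_2\mathsf P_2V_{2,i}$ from~\eqref{eq:bellman} into~\eqref{eq:selector}, we obtain
\[
J_2(\pi;r_i)=\inner{d_0}{V_{2,i}}-\frac1{1-\gamma_2}\sum_sd_2^\pi(s)\KL\big(\pi(\cdot\mid s)\,\|\,\pi^\star_{2,i}(\cdot\mid s)\big).
\]
The sum vanishes at $\pi=\pi^\star_{2,i}$. The left side of (iii) therefore equals $1-\gamma_2$ times the left side of (ii), which proves (iii).
\end{proof}

\end{document}
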